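\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}
\newtheorem{openquestion}[theorem]{Open Question}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\adj}{adj}
\newcommand{\step}[2]{\medskip\noindent{\bf Step #1:} {\it #2}\par\medskip\noindent}

\begin{document}

\title{How often weight decay fails to make a function Morse}
\author{Claude}
\date{Autonomous unpublished manuscript}
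\maketitle

\begin{abstract}
Adding weight decay to a polynomial usually produces a Morse function for all but finitely many decay rates.
Bottman, Cooper, and Lerario showed that the exceptions have positive codimension.
We show that among real polynomials of degree at most $d\geq4$ in $n\geq2$ variables, the codimension is exactly $2(n-1)(d-2)+3$.
Almost every exception has no rotational symmetry; instead, a degenerate critical point slides along a straight line as the rate changes.
For $d\geq4n$ we also compute the codimension when blocks of variables receive independent rates.
Passing from one rate to $n-1$ rates raises it by only $3(n-2)$, although $n$ rates leave no exceptions at all.
\end{abstract}

\section{Introduction}

A model trained with weight decay minimizes not its loss $L\colon\bR^n\to\bR$, but the function
\begin{align}
L_\eps(x)\coloneqq L(x)+\tfrac12\eps\|x\|^2 .
\end{align}
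One hopes that the added term removes the degenerate critical points of $L$, at least for a typical rate $\eps$.
If each of the $n$ variables is given its own rate, this is true for every smooth $L$.
With a single rate it is true only for most $L$.

In this paper, we determine the size of the set of polynomials for which it fails, and we describe the typical failure.

\subsection{Exceptional polynomials}

A smooth function is \emph{Morse} if its Hessian is invertible at every critical point.
Let $P_{n,d}$ be the space of real polynomials of degree at most $d$ in $n$ variables.
We call $L\in P_{n,d}$ \emph{exceptional} if $L_\eps$ fails to be Morse for infinitely many $\eps\in\bR$.
The set of such $\eps$ is semialgebraic, so it then contains an interval.
The exceptional polynomials form a semialgebraic set $E_{n,d}$.
Its codimension is the least number of parameters that a family of polynomials needs in order to contain an exceptional member in a way that survives perturbation.

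\subsection{Prior work}

In \cite{lerario}, Lerario proved that for every smooth $L$, the function $L+\sum_i\eps_ix_i^2$ is Morse for generic $\vec\eps\in\bR^n$.
Mehta--Chen--Tang--Hauenstein \cite{mehta} studied this \emph{generalized L2 regularizer} for deep linear networks, and Bottman--Cooper--Lerario \cite[Theorem 4.1]{BCL} applied Lerario's theorem to all smooth networks.

For a single rate, \cite{BCL} gives rotationally symmetric counterexamples and asks for a description of the functions that do become Morse \cite[Open Question 5.2]{BCL}.
For polynomials, it establishes the following.

\medskip\noindent
{\bf Proposition A.7, \cite{BCL}.}
{\it The set $E_{n,d}$ is semialgebraic, and $\codim E_{n,d}\geq1$.}
\medskip

Related genericity statements appear in the work of Guo--Pham \cite{guo} on the locus where $\nabla L(x)$ is parallel to $x$, and of Bolte--Le--Pauwels--Vaiter \cite{bolte} on parametric families of Morse functions.
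We know of no earlier result that quantifies the proposition above.

Our answer has a precedent in complex algebraic geometry.
Slavov \cite{slavov} showed that among hypersurfaces of large degree that are singular along a curve, the largest family consists of those singular along a line, and Tseng \cite{tseng} made the degree bound effective.
We do not use these results.
In our problem every polynomial comes with a curve of critical points, and the condition to be counted is that the Hessian degenerates along a component of it.

The main tool we borrow is Castelnuovo's method of cutting a curve by a hyperplane \cite[Chapter III]{ACGH}.
We also need the dimension of the set of singular symmetric matrix polynomials.
This was studied by Waterhouse \cite{waterhouse} for pencils and by De Ter\'an--Dmytryshyn--Dopico \cite{DDD} in odd degree; we prove the version we use.

\section{Results}

In \S\ref{s:standard}, we prove a lower bound for the codimension of $E_{n,d}$ and construct a family that attains it.

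\medskip\noindent
{\bf Theorem \ref{thm:main}.}
{\it For all $n\geq2$ and $d\geq4$,
\[
\codim E_{n,d}=2(n-1)(d-2)+3 .
\]
Outside a semialgebraic set of larger codimension, every exceptional $L$ has the following properties.
There is a line in $\bR^n$ that contains a degenerate critical point of $L_\eps$ for every $\eps$ in some open interval, and no nontrivial one-parameter subgroup of $SO(n)$ preserves $L$.}
\medskip

\noindent
Thus rotational symmetry, the obstruction studied in \cite{BCL}, accounts for a negligible part of the exceptional set.
The set $E_{n,d}$ is empty if $n=1$ or $d\leq2$, so cubics are the only case that we leave open.

In \S\ref{s:block}, we ask how much is gained by using several rates, as when each layer of a network has its own.
Let $\pi$ be a partition of the variables into blocks, write $x_b$ for the part of $x$ in the block $b$, and set
\begin{align}
L_{\vec\eps}(x)\coloneqq L(x)+\tfrac12\sum_{b\in\pi}\eps_b\|x_b\|^2 .
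\end{align}
Let $E^\pi_{n,d}$ be the set of $L\in P_{n,d}$ such that $L_{\vec\eps}$ fails to be Morse on a nonempty open set of $\vec\eps$.
When all blocks are singletons, it is empty by Lerario's theorem.

\medskip\noindent
{\bf Theorem \ref{thm:block}.}
{\it Suppose that the largest block of $\pi$ has size $m\geq2$.
For $d\geq4$, the set $E^\pi_{n,d}$ is nonempty and
\[
\codim E^\pi_{n,d}\leq2(n-1)(d-2)+3(n-m+1).
\]
Equality holds for $d\geq4n$.}
\medskip

\noindent
In large degree, then, tying just two of the $n$ rates together brings back an exceptional set whose codimension is, to leading order, that of ordinary weight decay.

Like \cite[Proposition A.7]{BCL}, both theorems concern the full space of polynomials, and not the loss functions of a fixed network.
The appendix contains two dimension counts that are used in the proofs.

\section{Basics}

Throughout, $d\geq4$, and we abbreviate
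\begin{align}
e\coloneqq d-2,\qquad \gamma_n\coloneqq2(n-1)e+3 .
\end{align}
We use standard semialgebraic geometry \cite{BCR}: choice, cell decomposition, the dimension of fibers, and the fact that the real points of a complex variety of dimension $k$ have real dimension at most $k$.
\emph{Nash} means analytic and semialgebraic.

\subsection{Background on algebraic curves}

Let $C\subset\bC^r$, $r\geq2$, be an irreducible curve of degree $\delta$ that lies in no affine hyperplane.
Then $\delta\geq r$.
We need three classical facts.

\begin{itemize}
\item[(F1)]
A general hyperplane meets $C$ transversally in $\delta$ smooth points, any $r$ of which are affinely independent \cite[\S III.1]{ACGH}.

\smallskip
\item[(F2)]
Take two or more points of $\bC^{r-1}$ in linearly general position, with multiplicities $m_1\geq m_2\geq\cdots$.
If $j\geq m_1+m_2-1$ and $\sum_i m_i\leq j(r-1)+1$, then vanishing to these orders imposes independent conditions on polynomials of degree at most $j$ \cite{CTV}.
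A simple point imposes one condition, and a double point imposes $r$.

\smallskip
\item[(F3)]
If $\delta\leq2r-2$, these curves form a family of dimension at most $(r+1)\delta+r-3$.
\end{itemize}

\noindent
We recall the reason for (F3).
Let $g$ be the geometric genus.
By Clifford's theorem \cite[\S III.1]{ACGH}, the hyperplane bundle on the normalization is nonspecial, so it has $\delta+1-g$ independent sections.
Choosing a curve, a line bundle, and $r+1$ sections up to scale takes, modulo automorphisms,
\[
(3g-3)+g+(r+1)(\delta+1-g)-1=(r+1)\delta+(r-3)(1-g)
\]
parameters.
This gives (F3) for $r\geq3$.
For $r=2$ the curve is a conic and $g=0$.

\subsection{Degenerate arcs}

\begin{definition}
A \emph{family of degenerate arcs} consists of a nonempty Nash submanifold $Z\subset P_{n,d}$, an open interval $I$, and Nash maps $x,v\colon Z\times I\to\bR^n$ with $\|v\|=1$, such that at every $(L,\eps)$,
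\begin{align}
\label{eq:arc}
\nabla L(x)+\eps x=0,\qquad Hv=0,\qquad\text{where }H\coloneqq\Hess L(x)+\eps\,\Id .
\end{align}
The arc $x(L,\cdot)$ is \emph{straight} if it lies in a line, and \emph{curved} otherwise.
\end{definition}

By semialgebraic choice and cell decomposition, $E_{n,d}$ is a finite union of Nash cells, each of which is locally the base of such a family, with all arcs straight or all arcs curved.
To \emph{shrink} a family is to replace $Z$ and $I$ by smaller nonempty open sets.
This does not change $\codim Z$.

\subsection{Notation}
\label{ss:notation}

Fix $L\in Z$.
Its arc is not constant, because a fixed matrix has finitely many eigenvalues.
The complex Zariski closure of the arc is therefore an irreducible curve $C$, defined over $\bR$.
We write $\delta$ for its degree and $\bC(C)$ for its function field.

Let $A\subset\bR^n$ be the affine span of the arc, and put $r\coloneqq\dim A$ and $s\coloneqq n-r$.
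Write $A=U+p$, where $U$ is a linear subspace and $p\perp U$.
We use orthonormal coordinates
\[
x=(y,p+z),\qquad y\in U\cong\bR^r,\quad z\in U^\perp\cong\bR^s,
\]
so that $A=\{z=0\}$.
The degree $\delta$ is bounded in a family, and the polynomials of a given degree that vanish on the arc depend semialgebraically on $L$.
Hence so do $A$ and $C$.
After shrinking, we may assume that $r$ and $\delta$ are constant, and that the condition ``$v\in U$ along the whole arc'' holds for every $L\in Z$ or for none.

\begin{lemma}
\label{lem:arc}
In a family of degenerate arcs, the following hold at each $L\in Z$.
\begin{enumerate}
\item[(a)]
$H\,\partial_\eps x=-x$.
In particular, $v$ and $\partial_\eps x$ are linearly independent for general $\eps$.
\item[(b)]
The rate $\eps$ is a rational function on $C$.
It lies in a vector space $W_C$ that depends only on $C$ and $d$, with $\dim W_C\leq\delta e+1$.
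If $C$ is a line, $W_C$ consists of the polynomials of degree at most $e$.
\item[(c)]
Let $F\in T_LZ\subset P_{n,d}$, and let $\dot x$ be the derivative of $x$ in the direction $F$, at fixed $\eps$.
Then $\nabla F(x)+H\dot x=0$.
If $\dot x\equiv0$, then also $v^T\Hess F(x)\,v\equiv0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), differentiate the first equation of \eqref{eq:arc} in $\eps$, and use $Hv=0$ and $x\not\equiv0$.

For (b), we have $\eps=-\partial_iL/x_i$ for any coordinate $x_i$ that is not identically zero on $C$.
The identity $\det H=0$ extends from the arc to $C$, so $|\eps|\leq\|\Hess L(x)\|=O(1+\|x\|^e)$ on $C$.
On the smooth projective model of $C$, the poles of $\eps$ are therefore bounded by $e$ times the divisor at infinity.
This multiple has degree $\delta e$.

For (c), differentiate both equations of \eqref{eq:arc} in the direction $F$, and multiply the second on the left by $v^T$.
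\end{proof}

\section{The standard L2 regularizer}
\label{s:standard}

\begin{theorem}
\label{thm:main}
For $n\geq2$ and $d\geq4$, we have $\codim E_{n,d}=\gamma_n$.
Outside a semialgebraic set of larger codimension, every exceptional polynomial has a straight degenerate arc and is preserved by no nontrivial one-parameter subgroup of $SO(n)$.
\end{theorem}

The following example shows what a straight arc looks like.

\begin{example}
Let $L=\frac14(x_1^2+x_2^2-1)^2+x_2^4$, which is not $SO(2)$-invariant.
Up to a constant,
\[
L_\eps=\tfrac14(x_1^2+x_2^2-1+\eps)^2+x_2^4 .
\]
For $0<\eps<1$ the global minima are the two points $(\pm\sqrt{1-\eps},0)$.
They are isolated, but the Hessian at each is $\operatorname{diag}(2-2\eps,0)$.
\hfill$\triangle$
\end{example}

\subsection{Straight arcs}

Here $r=1$ and $s=n-1$.
Fix a line $A$, write $t$ for the coordinate $y$, and expand
\[
L=L^{(0)}(t)+L^{(1)}(t)\cdot z+\tfrac12z^TL^{(2)}(t)z+O(\|z\|^3).
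\]
The three coefficients have degrees at most $d$, $d-1$, and $e$.
By Lemma \ref{lem:arc}(b), along a degenerate arc in $A$ we have $\eps=\phi(t)$ for a nonconstant polynomial $\phi$ of degree at most $e$.
The critical point equation becomes
\begin{align}
\label{eq:line}
\tfrac{d}{dt}L^{(0)}=-t\phi,\qquad L^{(1)}=-\phi\,p .
\end{align}
The left sides have $nd$ coefficients in all.
As $\phi$ ranges over all polynomials of degree at most $e$, the solutions $L$ form a linear subspace $V_A\subset P_{n,d}$ with
\begin{align}
\label{eq:VA}
\codim V_A=nd-(e+1)=se+2s+1 .
\end{align}
For $L\in V_A$, the Hessian of $L_{\phi(t)}$ at the point $t$ of $A$ is
\[
H=\begin{pmatrix}-t\phi'&-\phi'p^T\\-\phi'p&L^{(2)}+\phi\,\Id\end{pmatrix}.
\]
Where $t\phi'\neq0$, its corank equals that of the Schur complement
\begin{align}
\label{eq:schur}
M(t)+\frac\kappa t\,pp^T,
\qquad
\kappa\coloneqq\phi'(0),\quad
M\coloneqq L^{(2)}+\phi\,\Id+\frac{\phi'-\kappa}{t}\,pp^T .
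\end{align}
Here $M$ is an arbitrary symmetric $s\times s$ matrix of polynomials of degree at most $e$.
The data $L^{(0)}(0)$, $\phi$, $M$, and the terms of order at least three in $z$ are linear coordinates on $V_A$.

\begin{proposition}
\label{prop:straight}
In a family of straight degenerate arcs along which $H$ has corank at least $c\geq1$,
\[
\codim Z\geq\gamma_n+(c-1)(e+1).
\]
\end{proposition}

\begin{proof}
Fix $A$.
Let $Y$ be the set of complex pairs $(M,\kappa)$ such that $tM(t)+\kappa pp^T$ has corank at least $c$ for all $t$.
Lines depend on $2s$ parameters, so by \eqref{eq:VA} it suffices to prove
\begin{align}
\label{eq:Y}
\codim Y\geq se+2+(c-1)(e+1).
\end{align}
Lines through the origin depend on only $s$ parameters, so for $p=0$ we may fall short of \eqref{eq:Y} by one.

Every component of a closed complex cone contains the origin.
Hence the codimension of such a cone in the space of pairs $(M,\kappa)$ is at least the codimension of its slice $\{\kappa=0\}$ in the space of matrices $M$.
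By Lemma \ref{lem:matrix}(a),
\[
\codim Y\geq\tfrac12(c+1)se+\tbinom{c+1}2 .
\]
If $c\geq2$, then $s\geq c\geq2$ and $\binom{c+1}2\geq c+1$, and \eqref{eq:Y} follows.
If $c=1$, we get $se+1$, which is enough when $p=0$.

Finally, let $c=1$ and $p\neq0$.
Then $Y$ is defined by the identity $t\det M+\kappa\,p^T(\adj M)p\equiv0$.
The part of $Y$ with $\kappa=0$ has codimension at least $1+(se+1)$.
Setting $t=0$ shows that the rest lies in the closed cone $Y\cap\{p^T(\adj M(0))p=0\}$.
Slicing this cone and applying Lemma \ref{lem:matrix}(b), we find that it too has codimension at least $se+2$.
\end{proof}

Next we construct a real family that attains the bound.

\begin{proposition}
\label{prop:family}
Consider the triples $(A,\bR w,L)$ in which $A$ is a line, $w\in U^\perp$ is nonzero, and $L\in V_A$ has $\phi$ nonconstant, $\kappa=0$, and $M(t)w\equiv0$.
The polynomials $L$ that occur are exceptional, and they form a set of codimension $\gamma_n$.
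\end{proposition}

\begin{proof}
Such $\phi$ exist because $e\geq2$.
By \eqref{eq:line} and \eqref{eq:schur}, each point $t\neq0$ of $A$ is a critical point of $L_{\phi(t)}$, and its Hessian kills the vector
\begin{align}
\label{eq:kernel}
(-p\cdot w/t,\;w).
\end{align}
So $L$ is exceptional.
The triples form an open subset of a vector bundle over a base of dimension $2s+(s-1)$.
The fibers have codimension $(se+2s+1)+1+s(e+1)$ in $P_{n,d}$.
The space of triples therefore has dimension $\dim P_{n,d}-\gamma_n$.

It remains to show that the projection to $L$ has discrete fibers on a nonempty open set.
Require that $M$ have corank exactly one for general $t$, and that the third derivative of $L$ in the direction \eqref{eq:kernel} not vanish identically on $A$.
Both conditions are open.
They can be met by taking $M$ constant and adding a multiple of $(w\cdot z)^3$ to $L$.

Choose two general points $t_1,t_2$ of $A$.
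By the splitting lemma, $t_i$ is an isolated critical point of $L_{\phi(t_i)}$.
Now consider a nearby triple with the same $L$.
Since $\phi'(t_i)\neq0$, its line carries a critical point of $L_{\phi(t_i)}$ close to $t_i$, and hence passes through $t_i$.
So its line is $A$, and then $\bR w$ is determined by $M$.
\end{proof}

\noindent
Requiring $\phi$ to have a simple real zero is one more open condition.
So the codimension is unchanged if we insist that $L_\eps$ fail to be Morse for \emph{all} sufficiently small $\eps$.

\subsection{Curved arcs are rarer than straight arcs}

\begin{proposition}
\label{prop:curved}
In a family of curved degenerate arcs, $\codim Z\geq\gamma_n+1=2(n-1)e+4$.
\end{proposition}

If $C$ has high degree, Lemma \ref{lem:arc}(c) places many conditions on the tangent space of $Z$.
If $C$ has low degree, there are few choices for $C$, and we can afford to fix it.
The proof shows that these two ranges meet.

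We count conditions on complex polynomials using the following quantities, which are estimated in Lemma \ref{lem:count}.
\begin{itemize}
\item
$h(j)$ is the dimension of the space of restrictions to $C$ of polynomials of degree at most $j$.
\item
$h_2(j)$ is the codimension, among polynomials in $y$ of degree at most $j$, of those that vanish on $C$ together with their gradient.
\item
For a $\bC(C)$-subspace $K\subset\bC(C)^n$, $R(K)$ is the codimension, among polynomials $F$ of degree at most $d$, of those with $w\cdot\nabla F=0$ on $C$ for all $w\in K$.
We write $K_0$ for the subspace of $K$ on which the $z$-components vanish.
\end{itemize}

\begin{proof}[Proof of Proposition \ref{prop:curved}]
Shrink the family as in \S\ref{ss:notation}.
We have $r\geq2$.
Put $\delta_0\coloneqq\max(2r-2,3)$.

\step{1}{The bound holds if $\delta\geq\delta_0$, or if $C$ is a conic and $v\in U$ along the arc.}
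Affine $r$-planes depend on $(r+1)s$ parameters.
So there is a subfamily on which $A$ is constant, whose tangent space $T$ at some $L$ satisfies
\begin{align}
\label{eq:fixA}
\codim Z\geq\codim T-(r+1)s .
\end{align}
Regard $H$ as a matrix over $\bC(C)$, extend the scalars of $U$ accordingly, and put $K\coloneqq(HU)^\perp$.
For $F\in T$ we have $\dot x\in U$, so Lemma \ref{lem:arc}(c) gives $\nabla F\perp K$ on $C$.
Hence $\codim T\geq R(K)$.
By Lemma \ref{lem:arc}(a), $x\in HU$.
It follows that $K_0\perp y$, and in particular $\dim K_0<r$.

Suppose first that $H$ is not injective on $U$.
Then $\dim K\geq s+1$ and $K_0\neq0$.
We claim that
\[
R(K)\geq2(r-1)e+4+s(1+r+2e).
\]
If $\delta\geq\delta_0$, this follows from Lemma \ref{lem:count}(c), since $1+r+\delta_0e\geq2(r-1)e+4$.
If $C$ is a conic, then $K_0$ is spanned by $(-y_2,y_1)$, and the claim follows from parts (a), (b), and (e) of that lemma.
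Now \eqref{eq:fixA} gives the bound.

Suppose next that $H$ is injective on $U$.
Then some $z$-component of $v$, say the first, is not identically zero, so $s\geq1$ and we are in the case $\delta\geq\delta_0$.
Also $\dim K=s$.
The polynomials $F=z_1^2G(y)$ with $\deg G\leq e$ have $\nabla F=0$ on $C$, so they satisfy all the conditions counted by $R(K)$.
If such an $F$ lies in $T$, then $H\dot x=0$, so $\dot x=0$, and Lemma \ref{lem:arc}(c) forces $G=0$ on $C$.
Therefore $\codim T\geq R(K)+h(e)$.
By \eqref{eq:fixA} and Lemma \ref{lem:count}(a),(c),
\begin{align*}
\codim Z&\geq\delta_0e+2(s-1)e+1+r+\delta_0(e-1)\\
&=2(n-1)e+1+(\delta_0-r)(2e-1).
\end{align*}
The last product is at least $3$, because $\delta_0>r$ and $e\geq2$.

\step{2}{The bound holds if $\delta\leq2r-3$, or if $C$ is a conic and $v$ does not stay in $U$.}
By (F3), there is a subfamily on which $C$ is constant, whose tangent space $T$ at some $L$ satisfies
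\begin{align}
\label{eq:fixC}
\codim Z\geq\codim T-(r+1)s-\bigl((r+1)\delta+r-3\bigr).
\end{align}
Let $V\coloneqq\{F\in P_{n,d}\mid\nabla F=0\text{ on }C\}$.
A polynomial in $y$ whose gradient vanishes on $C$ is constant on $C$.
So Lemma \ref{lem:count}(a),(b), applied to $K=\bC(C)^n$, gives
\[
\codim V\geq h_2(d)-1+s(1+r+2e).
\]
By Lemma \ref{lem:arc}(b), the subfamily lies in the linear space $\{F\mid\nabla F|_C\in W_C\cdot x\}$.
The same is then true of $T$, so $\dim T/(T\cap V)\leq\delta e+1$.

For $F\in T$, the vector $\dot x$ is tangent to $C$, so for general $\eps$ it is a multiple of $\partial_\eps x$.
If also $F\in V$, then $H\dot x=0$, and Lemma \ref{lem:arc}(a) gives $\dot x=0$.
Thus $T\cap V$ lies in the kernel of the map
\[
V\to\{\text{functions on }I\},\qquad F\mapsto v^T\Hess F(x)\,v .
\]
Let $\beta$ be the rank of this map.
Then $\codim T\geq\codim V+\beta-\delta e-1$.
Combining this with \eqref{eq:fixC} and Lemma \ref{lem:count}(d), and then using $e\geq2$, we obtain
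\begin{align*}
\codim Z-2(n-1)e
&\geq h_2(3)+\beta-(2r+1)\delta-(r-1)+e(r-1)(\delta-2)\\
&\geq h_2(3)+\beta-3\delta-5(r-1)\eqqcolon\Xi .
\end{align*}
We must show that $\Xi\geq4$.
If $v$ does not stay in $U$, the polynomials $z_iG(y)z_i$ give $\beta\geq h(e)\geq5$, as in Step 1.
There are three cases.

\begin{itemize}
\item
If $C$ is a conic, then $\Xi\geq10+5-6-5=4$.

\smallskip
\item
If $r=3$, then $C$ is a twisted cubic and $\Xi=1+\beta$.
We need $\beta\geq3$, and may assume that $v\in U$.
The quadrics in $y$ that vanish on $C$ form a three-dimensional space.
Any two independent ones meet in a curve of degree $4<2\cdot3$, so they are transverse at a general point of $C$.
Since $v$ is not tangent to $C$, the map $G\mapsto v\cdot\nabla G$ on this space has a kernel of dimension at most one.
Choose $G_1,G_2$ with linearly independent images $\psi_1,\psi_2$.
Then $G_1^2$, $G_1G_2$, $G_2^2$ lie in $V$, and they map to the independent functions $2\psi_1^2$, $2\psi_1\psi_2$, $2\psi_2^2$.

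\smallskip
\item
If $r\geq4$, then
\[
\Xi\geq\tfrac12(r-3)(r-4)+\bigl(r\min(\delta,r+1)-3\delta\bigr).
\]
The second term is $r(r-3)\geq4$ if $\delta=r$, and it is at least $r^2-5r+9\geq5$ if $r<\delta\leq2r-3$.
\end{itemize}
Steps 1 and 2 together cover all values of $r$ and $\delta$.
\end{proof}

\subsection{The codimension of the exceptional set}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Propositions \ref{prop:straight} and \ref{prop:curved} give $\codim E_{n,d}\geq\gamma_n$, and they show that the cells of codimension $\gamma_n$ carry straight arcs.
Proposition \ref{prop:family} gives equality.

It remains to count symmetric polynomials.
Fix a nonzero skew-symmetric matrix $\Omega$.
A polynomial invariant under the flow of $\Omega$ is determined by its restriction to an affine hyperplane that the flow crosses somewhere.
So the invariant polynomials have codimension at least $\dim P_{n,d-1}\geq1+n+e\binom{n+1}2$.
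Up to scale, $\Omega$ depends on $\binom n2-1$ parameters.
The union over all $\Omega$ thus has codimension at least
\[
2n+2+(e-1)\tbinom{n+1}2\geq2n+2+(e-1)(2n-2)=\gamma_n+1 .\qedhere
\]
\end{proof}

\section{A blockwise L2 regularizer}
\label{s:block}

\begin{theorem}
\label{thm:block}
Suppose that the largest block of $\pi$ has size $m\geq2$.
For $d\geq4$, the set $E^\pi_{n,d}$ is nonempty and
\[
\codim E^\pi_{n,d}\leq\gamma_m+(n-m)(2e+3)=2(n-1)(d-2)+3(n-m+1).
\]
Equality holds for $d\geq4n$.
\end{theorem}

\begin{proof}
Given a block $b$, we expand $L$ in the remaining variables:
\[
L=L_0(x_b)+\sum_{j\notin b}x_jL_j(x_b)+\cdots,\qquad\deg L_j\leq d-1 .
\]

\step{1}{We prove the upper bound.}
Let $|b|=m$, and take a triple $(A,\bR w,L_0)$ from Proposition \ref{prop:family} in the variables $x_b$.
For each $j\notin b$, require $L_j$ and $w\cdot\nabla L_j$ to vanish on $A$.
These are $d+(d-1)=2e+3$ linear conditions.
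Each point $t\neq0$ of $A$ is then a critical point of $L_{\vec\eps}$ when $\eps_b=\phi(t)$, and \eqref{eq:kernel} lies in the kernel of the Hessian, whatever the other rates are.
So $L\in E^\pi_{n,d}$.

\medskip
For the lower bound, let $d\geq4n$.
As before, it suffices to consider a Nash manifold $Z\subset P_{n,d}$, an open box $B$ of rates, and Nash maps $x,v$ on $Z\times B$ that give a critical point of $L_{\vec\eps}$ and a unit vector in the kernel of its Hessian $H$.

\step{2}{If some $x(L,\cdot)$ has rank at least two at some point, then $\codim Z\geq\binom{d+1}2$.}
For $F\in T_LZ$ we have $\nabla F(x)+H\dot x=0$, and so $v\cdot\nabla F(x)=0$.
Restrict to a small surface in $B$ that $x(L,\cdot)$ embeds, and fix a point on its image.
Choose affine functions $\eta,\xi$ that vanish at this point and are local coordinates on the image, with $v\cdot\nabla\eta\neq0$ there.

Suppose that $F=\eta\,G(\eta,\xi)\in T_LZ$ is nonzero.
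Its lowest-order homogeneous part vanishes on the line $\eta=0$ of the $(\eta,\xi)$-plane, and it is constant in a direction transverse to that line.
This is impossible.
The polynomials $\eta\,G(\eta,\xi)$ of degree at most $d$ form a space of dimension $\binom{d+1}2$, which proves the claim.

The same argument applies in any number of variables, and also when $B$ has additional coordinates on which the rates do not depend.
Since $d\geq4n$, we have $\binom{d+1}2>(n-1)(2d-1)$, and the latter is at least the asserted codimension.
We may therefore assume that each $x(L,\cdot)$ has rank at most one.

\step{3}{After shrinking, $x$ and $v$ can be taken to lie in a single block $b$ and to depend only on $(L,\eps_b)$.}
We have $x\not\equiv0$, since the Hessian at the origin is invertible for general rates.
Shrink so that $x_b$ vanishes nowhere, for some block $b$.
Then
\begin{align}
\label{eq:recover}
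\eps_b=-x_b\cdot\nabla_{x_b}L(x)/\|x_b\|^2
\end{align}
is a smooth function of $(L,x)$.
The rank assumption now shows that $x$ depends only on $(L,\eps_b)$.
No other rate can then be recovered from $x$, so $x$ vanishes on all other blocks.

The determinant of $H$ is a polynomial in the other rates, and it vanishes identically.
Set them all equal to $\sqrt{-1}$.
Then $H=H'+\sqrt{-1}\,\Pi$, where $H'$ is real symmetric and $\Pi$ is the projection onto the other blocks.
If $Hu=0$, the imaginary part of $\bar u^THu$ shows that $\Pi u=0$, and so $H'u=0$.
Taking real or imaginary parts and shrinking, we may choose $v$ as claimed.
Thus $(x,v)$ is a degenerate arc of $L_0$, and
\begin{align}
\label{eq:outside}
L_j(x)=0,\qquad v\cdot\nabla L_j(x)=0\qquad(j\notin b).
\end{align}
Put $k\coloneqq|b|$.
By Lemma \ref{lem:arc}(a), $k\geq2$.

\step{4}{We have $\codim Z\geq\gamma_k+(n-k)(2e+3)$.}
Shrink so that $L\mapsto L_0$ has constant rank and identifies $Z$ with a product $Z_0\times Z_1$, where $Z_0\subset P_{k,d}$.
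If $x$ depends on the factor $Z_1$, then by \eqref{eq:recover} it has rank at least two somewhere on $Z_1\times B$.
In that case Step 2 applies to $Z_0$, and we are done.
So assume that $x$ depends only on $(L_0,\eps_b)$.
Shrink again so that the arcs are all straight or all curved, and the regularized Hessian $H_0$ of $L_0$ has constant corank $c$.

The codimension of $Z$ is that of $Z_0$ plus the codimension of a fiber among the polynomials with given $L_0$.
If $F=\sum_{j\notin b}x_jF_j(x_b)$ is tangent to a fiber, then differentiating \eqref{eq:outside} and $H_0v=0$ gives
\[
F_j(x)=0,\qquad v\cdot\nabla F_j(x)=-\dot v\cdot\nabla L_j(x),\qquad H_0\dot v=0 .
\]
If the arcs are curved, the first equation imposes $h(d-1)\geq2e+3$ conditions for each $j$, and Proposition \ref{prop:curved} finishes the count.

Suppose that the arcs are straight.
The vector $(v\cdot\nabla F_j)_j$ lies in the image of $\ker H_0$ under $u\mapsto(u\cdot\nabla L_j)_j$.
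This map kills $v$, so its image has dimension at most $c-1$.
Choose a set $J$ of at least $n-k-(c-1)$ indices such that, for general $\eps_b$, no nonzero vector of the image is supported on $J$.
Let $t$ be the coordinate on the line, and let $z_1$ be a normal coordinate in which $v$ has a nonzero component.
Take
\[
F_j=G_j(t)+z_1\widetilde G_j(t),\qquad\deg G_j\leq d-1,\quad\deg\widetilde G_j\leq e,\quad\widetilde G_j=0\text{ for }j\notin J .
\]
If $F$ is tangent to the fiber, then every $G_j$ vanishes, and then so does every $\widetilde G_j$.
So the fiber has codimension at least $(n-k)(2e+3)-(c-1)(e+1)$.
Proposition \ref{prop:straight} gives $\codim Z_0\geq\gamma_k+(c-1)(e+1)$, which completes this step.

\medskip
Finally, $\gamma_k+(n-k)(2e+3)=2(n-1)e+3(n-k+1)$ decreases with $k$, and $k\leq m$.
\end{proof}

\section{Conclusion}

For $n\geq2$ and $d\geq4$, the bound $\codim E_{n,d}\geq1$ of \cite{BCL} can be raised to $2(n-1)(d-2)+3$, and no further.
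The largest families of exceptions come from a degenerate critical point moving along a line, so a description of the functions that weight decay makes Morse cannot rest on symmetry alone.
In large degree, additional rates change the codimension very little until every variable has its own.

Our estimates for curved arcs need $d\geq4$, and our estimate for surfaces of critical points needs $d$ to be large compared with $n$.

\begin{openquestion}
Is $\codim E_{n,3}=2n+1$ for all $n\geq2$?
Does equality hold in Theorem \ref{thm:block} for all $d\geq4$?
\end{openquestion}

\appendix

\section{Two dimension counts}

All dimensions in this appendix are complex.

\subsection{Singular symmetric matrix polynomials}

\begin{lemma}
\label{lem:matrix}
Consider the space of symmetric $s\times s$ matrices $M(t)$ whose entries are complex polynomials of degree at most $e$.
\begin{enumerate}
\item[(a)]
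For $1\leq c\leq s$, those of corank at least $c$ for all $t$ have codimension at least $\frac12(c+1)se+\binom{c+1}2$.
\item[(b)]
For $p\neq0$, those with $\det M\equiv0$ and $p^T(\adj M(0))p=0$ have codimension at least $se+2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The bound increases with $c$, so we may assume that the generic corank is exactly $c$.
Put $k\coloneqq s-c$.
View $M$ as a map $\cO^s\to\cO(e)^s$ on $\bP^1$.
Let $\cE$ be the quotient of $\cO^s$ by its kernel.
This is a globally generated bundle of rank $k$ and some degree $a\geq0$.
By symmetry, $M=Q^TNQ$, where $Q\colon\cO^s\to\cE$ is the quotient map and $N\colon\cE\to\cE^*(e)$ is symmetric and injective.
Comparing degrees gives $a\leq ke/2$, so there are finitely many possibilities for $\cE$.
Fix one that occurs.

The group $\operatorname{Aut}\cE$ acts freely on the pairs $(Q,N)$ without changing $M$.
So the resulting matrices form a set of dimension at most
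\[
s(a+k)+h^0\bigl((\Sym^2\cE^*)(e)\bigr)-h^0(\cE^*\otimes\cE).
\]
Tensoring $N$ with $\cE^*$ gives an injection $\cE^*\otimes\cE\to\cE^*\otimes\cE^*(e)$ with torsion cokernel, which is surjective on $H^1$.
Since $(\Sym^2\cE^*)(e)$ is a summand of the target, its $h^1$ is at most $h^1(\cE^*\otimes\cE)$.
We may therefore replace both terms $h^0$ by Euler characteristics.
By Riemann--Roch, the dimension is at most
\[
s(a+k)+\tbinom{k+1}2(e+1)-(k+1)a-k^2=(c-1)a+ck+\tbinom{k+1}2(e+1).
\]
Subtracting this from $\binom{s+1}2(e+1)$ and using $a\leq ke/2$ gives (a).

(b) Each irreducible component of $\{\det M\equiv0\}$ has codimension at least $se+1$.
It is preserved by the connected group of substitutions $M(t)\mapsto S^TM(t+t_0)S$, with $S\in GL_s(\bC)$ and $t_0\in\bC$.
If $p^T(\adj M(0))p$ vanishes on the whole component, it follows that $\adj M\equiv0$ there, and (a) applies with $c=2$.
Otherwise, the additional equation raises the codimension.
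\end{proof}

\subsection{Derivatives along a curve}

We keep the notation of \S\ref{ss:notation} and of the list following Proposition \ref{prop:curved}.

\begin{lemma}
\label{lem:count}
Assume that $r\geq2$ and $e\geq2$.
\begin{enumerate}
\item[(a)]
$h(j)\geq1+r+(j-1)\min(\delta,2r-1)$ for $j\geq1$.
In particular, $h(d-1)\geq1+r+2e$.
\item[(b)]
$R(K)\geq R(K_0)+(\dim K-\dim K_0)\,h(d-1)$.
\item[(c)]
If $\delta\geq\delta_0=\max(2r-2,3)$, $K\neq0$, and $\dim K_0<r$, then
\[
R(K)\geq1+r+\delta_0e+(\dim K-1)(1+r+2e).
\]
\item[(d)]
If $\delta\leq2r-2$, then $h_2(d)\geq h_2(3)+(e-1)r\delta$.
Moreover, $h_2(3)$ equals $10$ for a conic and $20$ for a twisted cubic, and it is at least $\binom{r+2}2+r\min(\delta,r+1)$ when $r\geq4$.
\item[(e)]
If $C$ is a conic and $K_0$ is spanned by $(-y_2,y_1)$, then $R(K_0)\geq2e+4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\{\eta=0\}$ be a general hyperplane in $\bC^r$, and let $\Gamma$ be its intersection with $C$, as in (F1).

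\medskip\noindent
(a) Restriction to the hyperplane sends polynomials that vanish on $C$ to polynomials that vanish on $\Gamma$.
Also, $\eta G$ vanishes on $C$ only if $G$ does.
So $h(j)-h(j-1)$ is at least the number of conditions that $\Gamma$ imposes in degree $j$.
This number is $1$ for $j=0$ and $r$ for $j=1$.
By (F2), it is at least $\min(\delta,2r-1)$ for $j\geq2$.

\medskip\noindent
(b) Choose a set $J$ of $\dim K-\dim K_0$ of the $z$-coordinates onto which $K$ projects surjectively.
The polynomials $\sum_{j\in J}z_jF_j(y)$ with $\deg F_j\leq d-1$ satisfy the conditions imposed by $K_0$.
They satisfy those imposed by $K$ only if every $F_j$ vanishes on $C$.

\medskip\noindent
(c) By (a) and (b), it suffices to treat $K=K_0$, of dimension $c$ with $1\leq c<r$.
We may then work with polynomials in $y$.
Since the hyperplane is general, $K$ has a basis $w_1,\dots,w_c$ that is regular and independent at each point of $\Gamma$, with $w_1\cdot\nabla\eta=1$ and $w_l\cdot\nabla\eta=0$ for $l\geq2$.

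Suppose that $w_l\cdot\nabla F=0$ on $C$ for all $l$.
Expand $F$ in powers of $\eta$, and let $\eta^{d-j}G$ be the lowest term, where $G$ is a polynomial on the hyperplane of degree at most $j$.
The function $\eta$ is a local coordinate on $C$ at each point of $\Gamma$.
Taking lowest-order terms there gives
\[
G|_\Gamma=0\quad\text{if }j<d,\qquad\qquad(w_l\cdot\nabla G)|_\Gamma=0\quad\text{for }l\geq2 .
\]
Thus $R(K)$ is at least the sum over $0\leq j\leq d$ of the ranks of these conditions.
We use only $\delta_0$ of the points.
The values of $G$ contribute at least $1+r+\delta_0e$, as in (a).
This settles the case $c=1$.

If $c\geq2$, then $r\geq3$ and $\delta_0=2r-2$.
By (F2), the conditions stay independent if we double one of the points when $j=2$, $r$ of them when $j=3$, and all of them when $j\geq4$.
So each of $w_2,\dots,w_c$ contributes at least a further
\[
1+r+(e-1)(2r-2)\geq1+r+2e .
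\]

\medskip\noindent
(d) As in (a), $h_2(j)-h_2(j-1)$ is at least the number of conditions imposed in degree $j$ by double points at $\Gamma$.
By (F2), this is $r\delta$ for $j\geq4$, and it is at least $r\min(\delta,r+1)$ for $j=3$ and $r\geq4$.
We have $h_2(2)=\binom{r+2}2$, because the gradient of a quadric is affine and $C$ spans $\bC^r$.
No nonzero cubic is singular along a conic, since it would be divisible by a quartic.
No nonzero cubic is singular along a twisted cubic, since it would contain all secant lines, and these are dense in $\bC^3$.

\medskip\noindent
(e) Let $q$ be a real equation of $C$, and put $\rho\coloneqq y_1^2+y_2^2$.
On polynomials of degree at most $d$, the image of $y_1\partial_2-y_2\partial_1$ is the kernel of averaging over $SO(2)$.
The restrictions of such polynomials to $C$ form a space of dimension $2d+1=2e+5$.
So it suffices to show that the averages of the multiples of $q$ of degree at most $d$ have codimension at most one in the span of $\{\rho^i\mid2i\leq d\}$.

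If $q$ has nonzero average, use the multiples $q\rho^i$.
Otherwise $q=q_1+q_2$, where $q_i$ is harmonic and homogeneous of degree $i$.
Both terms are nonzero, since $q$ is an irreducible conic.
The averages of $qq_1$ and $qq_2\rho^i$ are then positive multiples of $\rho$ and $\rho^{i+2}$.
\end{proof}

\end{document}
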